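# How Many Experiments Does a Hidden Confounder Cost? A Sharp Information Law for Conditionally Independent Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating an arbitrary bounded causal response to $p$ treatments from confounded observational data and $m$ randomized samples. The treatments are independent given a hidden confounder and have uniformly positive, log-Lipschitz conditional densities. The confounder has a bounded effect on the mean outcome, either additively or through a known finite set of interactions. Its dimension and law are unrestricted, except that it shares at most $k\ge1$ nats of information with the treatments. When the observational law is known, we prove that the minimax squared error, averaged over observational treatments and measured relative to the largest possible squared bias, is
$$(1+o(1))\min\{1,\;k/\log m\}.$$
This holds when $p\gg\log m$ and the numbers of treatments and interactions are at most $\exp(m^{o(1)})$. Adaptive designs do no better. We also give a finite-sample bound. For additive confounding and fixed $k$ and accuracy, $O(\log p)$ experiments and polynomially many observational samples bring the causal error down to the error of the observational regression. The confounder need not be identifiable. The estimator is not computationally efficient.

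## 1 Introduction

Many scientific questions concern the joint effect of several treatments, such as drugs prescribed together. Passively collected records of such treatments are plentiful, but unrecorded common causes of treatment and outcome bias any regression fitted to them.

Randomization removes this bias, at a high price. Without a model for the response, the experiment must grow exponentially with the number of treatments. It is therefore natural to learn the response from the records and use the experiment only to correct it.

Kladny et al. (2023) develop this idea for multivariate treatments in a linear Gaussian model. Their optimal weight matrix depends on the confounding bias, and they identify the estimation of that bias as the main obstacle. They address it by assuming that the bias is small or sparse, and they leave nonlinear models open. This raises a basic question: *how many experiments does it take to learn the bias, and which property of the confounder decides this number?*

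We answer it for treatments that are conditionally independent given the confounder, with uniformly positive and smooth densities. The deciding quantity is the information density $\imath$ between confounder and treatments, whose mean is their mutual information. Roughly, $m$ experiments remove the bias from the part of the population where $\imath<\log m$. In the worst case they remove none of the rest.

Under the assumptions of §3, our contributions are as follows.

- We show that a confounder of bounded information, of any dimension, has a surrogate whose strata are mostly close to a short list of product distributions. The list can be built from observed treatments alone (Props. 4.1 and 4.2).
- We construct an estimator whose error is bounded by the observational prediction error and a tail probability of $\imath$. For additive confounding, the required number of experiments depends on $p$ only through a factor $\log p$ (Thm. 4.4).
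- With known observational law and $\log m\ll p\le\exp(m^{o(1)})$, we determine the minimax risk, including its constant (Thm. 5.1). We also show that neither the factor $\log p$ nor conditional independence can be dropped (Prop. 5.2).

## 2 Related Work

Biased and unbiased estimators are often combined by shrinkage (Green and Strawderman, 1991; Rosenman et al., 2023; Kladny et al., 2023). For a binary treatment, Chen et al. (2021) give minimax rates in terms of the size of the bias. Kallus et al. (2018) fit an observational regression and then learn a parametric correction from an experiment. We use the same two steps. Our bias, however, may be large and nonparametric, and the class of corrections is derived from the treatment data.

Conditional independence of multiple treatments is the assumption of Wang and Blei (2019) and Ranganath and Perotte (2018). By itself it does not identify causal effects (D'Amour, 2019; Ogburn et al., 2019). Identification can be restored with auxiliary variables or null treatments (Miao et al., 2023), or with a categorical confounder whose mixture is identifiable (Saha et al., 2026). In Gaussian factor models, Zheng et al. (2021) show that the bias is confined to few directions. We ask how much experimentation is needed when the confounder is neither identifiable nor low-dimensional. To our knowledge, earlier work gives no such bound in terms of mutual information.

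Our proofs draw on several known ideas.

- Conditioning on a few observations makes a distribution nearly a product (Montanari, 2008; Raghavendra and Tan, 2012). Austin (2020) proves such a decomposition under an information bound, in a normalized transportation distance. Prop. 4.1 adapts the idea to obtain total variation together with a pointwise inequality.
- The integral in Prop. 4.2 is that of Shtarkov (1987). Mourtada (2023) relates it to covering numbers and local widths for Gaussian families. We follow that route, using Talagrand's minoration for Bernoulli processes.
- Replacing a mixture by a few sampled components is the soft-covering argument of Han and Verdú (1993).
- Keeping a list of all plausible components is the viewpoint of list-decodable learning (Charikar et al., 2017).

## 3 Setting & Preliminaries

**Notation.** Fix $\Lambda\ge2$ and $s\ge0$. Each of the $p\ge2$ treatments takes values in a compact metric space $\mathcal X$ with at least two points and diameter at most one. The space carries a known probability measure $\lambda$ that gives mass at least $u^s/\Lambda$ to every ball of radius $u\in(0,1]$. Examples are binary treatments ($s=0$), doses in $[0,1]$ ($s=1$), and blocks of dependent doses in $[0,1]^s$.

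Let $\mathcal F$ be the set of probability densities on $\mathcal X$ whose logarithm is $\Lambda$-Lipschitz. Let $\mathcal F_p$ be the set of $p$-fold products of such densities. For finite $\mathcal X$, membership in $\mathcal F$ is a uniform positivity condition.

Integrals are taken against $\lambda$ or $\lambda^p$. We write $\|\cdot\|_1$ and $\|\cdot\|_\lambda$ for the corresponding $L^1$ and $L^2$ norms. Logarithms are natural. Constants $c,C>0$ depend only on $(\Lambda,s)$ and may change from line to line.

**Causal Model.** The confounder $Z$ has an arbitrary law $\pi$ on a standard Borel space. In the observational setting, the treatment vector $X$ has conditional density
$$q_z(x)=\prod_{j=1}^p q_{z,j}(x_j),\qquad q_{z,j}\in\mathcal F. \tag{1}$$
The dependence on $z$ need only be measurable. We write $q=\mathbb E\,q_Z$ for the marginal density of $X$.

The outcome mechanism is the same with and without intervention. It satisfies $|Y|\le2$ and
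$$\mathbb E[Y\mid X=x,Z=z]=f(x)+g(x,z),\qquad |f|\le1,\quad \mathbb E\,g(x,Z)=0. \tag{2}$$
The function $f$ is otherwise arbitrary. Each $g(\cdot,z)$ is a convex combination, with weights measurable in $z$, of a known finite set $\mathcal G$ of functions $\mathcal X^p\to[-1,1]$. This set contains the constants $\pm1$.

The case $\mathcal G=\{\pm1\}$ is *additive confounding*, with an arbitrary centered function $g(z)\in[-1,1]$. Larger sets allow effect modification. For instance, $\mathcal G=\{\pm1,\pm x_1,\dots,\pm x_p\}$ lets the confounder change the intercept and all slopes within an $\ell^1$ budget.

**Data.** We observe $n$ independent observational pairs $(X,Y)$ and, independently, $m$ interventional pairs. In the latter, $X\sim q$ is independent of $Z$. This design does not require knowing $q$: each experimental unit can be assigned the treatment vector of a further observational unit.

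**Goal.** The target is $f(x)=\mathbb E[Y\mid \mathrm{do}(X\leftarrow x)]$. With $\|h\|_q^2=\int h^2q$, we assess an estimator by
$$\mathrm{MSE}(\hat f)=\mathbb E\|\hat f-f\|_q^2 .$$

**Confounding Issues.** The observational regression function is
$$\mu=f+\Delta,\qquad \Delta(x)=\mathbb E_{\rm obs}[g(x,Z)\mid X=x].$$
The bias $\Delta$ takes values in $[-1,1]$, so using $\mu$ in place of $f$ has risk at most one.

**Confounder Information.** Under the observational law, define
$$\imath=\log\frac{q_Z(X)}{q(X)},\qquad I(Z;X)=\mathbb E\,\imath .$$

**Definition 3.1 (Model Class).** For $k\ge1$, the class $\mathcal M(k)$ consists of all models (1)–(2) with $I(Z;X)\le k$. We write $\ell=k+\log|\mathcal G|$.

Bounded information does not imply low dimension. Take binary treatments coded $\pm1$, any random vector $Z\in[-1,1]^p$, and $\mathbb E[X_j\mid Z]=Z_j\sqrt{k/p}$ with $p\ge4k$. Then $I(Z;X)\le k$, whatever the dependence among the coordinates of $Z$.

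## 4 Bias Correction with a Learned Dictionary

We seek a small set of functions, built from observed treatments, that approximates $\Delta$ for every confounder compatible with them.

### 4.1 A Surrogate Confounder

A stratum of positive probability satisfies $q_z\le q/\pi(\{z\})$, so the observable density $q$ constrains it. A general confounder obeys no useful constraint of this kind. In the example above, with $Z$ uniform on $\{\pm1\}^p$, the ratio $q_z/q$ reaches $(1+\sqrt{k/p})^p$. Merging strata reduces the ratio but destroys the product structure.

Our first result obtains both properties at a cost that does not depend on $p$.

**Proposition 4.1 (Surrogate).** *There is a constant $C_0$ with the following property. For every model in $\mathcal M(k)$ and every $\eta\in(0,1/2)$, there is a random variable $M$ that is independent of $X$ given $Z$. It determines $G\in\mathcal G$, $r_M\in\mathcal F_p$ and $L_M\ge0$ such that:*

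*(a) $\mathbb E[G(x)\mid Z]=g(x,Z)$ for all $x$;*

*(b) $\mathbb E\|q_M-r_M\|_1\le\eta$, where $q_M=\mathbb E[q_Z\mid M]$ is the density of $X$ given $M$;*

*(c) $r_M\le e^{L_M}q$ everywhere, and $\mathbb EL_M\le(\ell/\eta)^{C_0}$.*

The proof is in App. A.1. The surrogate consists of $G$ and a few hypothetical repetitions of the treatment assignment. The density $r_M$ is the normalized posterior *geometric* mean of $q_Z$. Geometric averaging preserves products exactly, and it gives (c) by Jensen's inequality. The repetitions bring it close to the arithmetic mean $q_M$.

### 4.2 Few Products Fit Under One Density

Densities bounded by $e^Lq$ have a pointwise maximum whose integral is at most $e^L$. For products, this forces a small cover.

**Proposition 4.2 (Short List).** *Let $L\ge1$ and $\eta\in(0,1/2)$. There is an integer $J=J(L,\eta)\le\exp(CL^2/\eta^2)$ with the following property. Let $\mathcal S\subset\mathcal F_p$ be finite, and suppose that*
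$$\int\max_{r\in\mathcal S'}r\le 2e^L\quad\text{for all }\mathcal S'\subset\mathcal S\text{ with }1\le|\mathcal S'|\le J. \tag{3}$$
*Then there is a nonempty set $\mathcal R\subset\mathcal F_p$ with $\log|\mathcal R|\le(L/\eta)^C\log p$ that approximates every member of $\mathcal S$ within $C\eta$ in $\|\cdot\|_1$.*

The proof is in App. A.2. Since $J$ does not depend on $p$, condition (3) can be enforced with an observational sample of size polynomial in $p$.

### 4.3 The Estimator

Fix an information threshold $K\ge1$ and an accuracy $\eta\in(0,1/2)$. Set
$$L=1+\frac{(\ell/\eta)^{C_0}}{\eta},\quad J=J(L,\eta),\quad \kappa=\frac{2K}{\eta},\quad N=\Big\lceil\frac{\kappa}{\eta^2}\Big\rceil,\quad N_0=\Big\lceil \frac{e^{1+k/\eta}}{\eta^2}\Big\rceil .$$
By Lemma B.1, there is a finite set $\mathcal N\subset\mathcal F_p$ that approximates the logarithm of every member of $\mathcal F_p$ uniformly within $\eta$, with
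$$\log|\mathcal N|\le Cp\,(p/\eta)^s\log(2p/\eta). \tag{4}$$
Let $\mathcal A$ consist of all intersections of at most $J$ sets of the form $\{r>r'\}$ or $\{r\ge r'\}$, where $r,r'\in\mathcal N$.

**Definition 4.3 (Dictionary Estimator).** Let $Q_n$ be the empirical law of the observational treatments. Let $\hat\mu$ be any estimate of $\mu$ from observational data, with $|\hat\mu|\le2$.

1. *Screen.* Let
$$\mathcal S=\Big\{r\in\mathcal N:\ \int_A r\le e^LQ_n(A)+1/J\ \text{ for all }A\in\mathcal A\Big\}.$$
This set always satisfies (3), as shown in App. A.3. Let $\mathcal R$ be its list from Prop. 4.2.
2. *Estimate the treatment density.* Let $\hat q$ be the minimum distance estimate (Lemma B.5) among uniform mixtures of $N_0$ members of $\mathcal N$.
3. *Form the dictionary.* Take the functions
$$\gamma\cdot\frac r{\hat q}\cdot\mathbf 1\{r\le\kappa\hat q\},\qquad r\in\mathcal R,\ \gamma\in\mathcal G.$$
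Let $\Psi$ consist of all averages of $N$ such functions, clipped to $[-1,1]$.
4. *Correct.* Choose $\hat\psi\in\Psi$ to minimize $\sum_i(Y_i-\hat\mu(X_i)+\psi(X_i))^2$ over the interventional sample. Return $\hat f=\hat\mu-\hat\psi$.

Repetitions are allowed in the mixtures and averages.

**Theorem 4.4 (Finite-Sample Bound).** *There are constants $c,C$ such that the following holds. Let $k,K\ge1$, $\varepsilon\in(0,1/2)$, $\eta=c\varepsilon^2$ and $H=(\ell/\varepsilon)^C$. Suppose that*
$$m\ge KH\log p\qquad\text{and}\qquad n\ge e^Hp^{1+s}\log p .$$
*Then, for every model in $\mathcal M(k)$,*
$$\sqrt{\mathrm{MSE}(\hat f)}\ \le\ \sqrt{\mathbb E\|\hat\mu-\mu\|_q^2}\ +\ \sqrt{\mathbb P(\imath>\log K)}\ +\ \varepsilon .$$

The proof is in App. A.3.

The complexity of $f$ enters only through the first term, which is an ordinary prediction error. Making that term small may take many observational samples, but it takes no experiments. By Lemma B.2, the second term is at most $\varepsilon$ when $\log K=1+k/\varepsilon^2$. Thus $O(\log p)$ experiments suffice for additive confounding with fixed $k$ and $\varepsilon$.

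**Example (Nonlinear Factor Models).** Let $Z\in[0,1]^d$ confound additively, with $|\log q_{z,j}-\log q_{z',j}|\le\Lambda\|z-z'\|_\infty$. Cut the cube into $\lceil\sqrt p\rceil^d$ equal cubes, and let $\bar Z$ be the one containing $Z$. Then
$$\imath\le\log\frac{q_Z(X)}{q_{\bar Z}(X)}+\log\frac1{\pi(\bar Z)} .$$
The first term has bounded expected absolute value, by Lemma B.1 and convexity. The second has mean at most $d\log\lceil\sqrt p\rceil$, and it exceeds this number by $u$ with probability at most $e^{-u}$.

For fixed $d$ and $\varepsilon$, we can therefore take $k=O(\log p)$ and $K=O(p^{d/2})$. Given quasi-polynomially many observational samples, a scalar confounder is corrected with $\sqrt p\,\mathrm{polylog}(p)$ experiments. For large $p$, this is fewer than interventional least squares needs even for a linear response.

## 5 Optimality

Let $R_m$ be the minimax MSE over $\mathcal M(k)$ when the observational law of $(X,Y)$ is known and $m$ interventional samples are drawn as in §3. Let $R_m^{\rm ad}\le R_m$ be the corresponding risk when each assigned treatment may be chosen freely, using earlier outcomes.

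**Theorem 5.1 (Sharp Minimax Risk).** *Fix $\mathcal X,\lambda,\Lambda,s$. Let $m\to\infty$, and let $k\ge1$, $p$ and $\mathcal G$ vary with $m$ so that*
$$p/\log m\to\infty\qquad\text{and}\qquad \log p+\log|\mathcal G|=m^{o(1)} .$$
*Then both $R_m$ and $R_m^{\rm ad}$ equal*
$$(1+o(1))\min\{1,\ k/\log m\}.$$

The proof is in App. A.4. Within this range, the leading term does not depend on the number of treatments, on whether they are discrete or continuous, or on effect modification. Reassigning observed treatment vectors at random is an asymptotically minimax design.

The next result shows that three features of Thm. 4.4 are needed even for a binary confounder.

**Proposition 5.2 (Necessity).** *Let the treatments and the confounder be binary, let the confounding be additive, and let $p$ be large. For an absolute constant $c>0$, the minimax MSE is at least $c$ in each of these cases:*

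*(i) $m\le c\log p$, even if the observational law is known;*

*(ii) $n+m\le cp$, even if $\mu$ is known;*

*(iii) $m\le2^{p-2}$ and (1) is replaced by the condition $1/2\le q_z\le3/2$, even if the observational law is known.*

The proof is in App. A.5.

## 6 Discussion

**Inductive Biases.** Kladny et al. (2023) propose an $\ell^1$ penalty on the bias when few treatments are believed to be confounded. Before clipping, our corrections are convex combinations of dictionary elements. So under (1), an $\ell^1$ restriction is valid up to the tail term of Thm. 4.4 even when every treatment is confounded, provided that the features are learned from the observed treatments.

**Connection to Semi-Supervised Learning.** Observed treatments act as unlabeled data for learning $\Delta$. Classical analyses first recover or approximate a mixture and then label its components (Castelli and Cover, 1995; Dan et al., 2018). Here the mixture may have a continuum of components and many different decompositions. The dictionary serves all decompositions in $\mathcal M(k)$ at once.

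**Limitations.** The estimator uses exhaustive search, and its observational sample size is exponential in a power of $\ell/\varepsilon$. We have not optimized the exponents or run simulations. The error is averaged over treatments that occur observationally, so the bounds say nothing about extrapolation. Finally, (1) excludes very rare treatments, unbounded doses and dependence between blocks given $Z$. In particular, our model does not contain the Gaussian model of Kladny et al. (2023).

## 7 Conclusion

For conditionally independent treatments with positive, smooth densities, the information that a confounder shares with the treatments determines the worst-case experimental cost of correcting for it. In the range of Thm. 5.1, $m$ experiments leave a fraction $\min\{1,k/\log m\}$ of the largest possible squared bias, to first order. Whether an efficient algorithm attains this bound remains open.

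# Appendix

## A Proofs

### A.1 Proposition 4.1

Given $Z$, draw $G\in\mathcal G$ with the weights that represent $g(\cdot,Z)$, and draw $X^1,X^2,\dots$ from $q_Z$. All draws are conditionally independent of one another and of $X$. Property (a) holds by construction.

Put $M_t=(G,X^1,\dots,X^t)$. For $x,y\in\mathcal X$, define
$$a_{t,j}(x)=\mathbb E[q_{Z,j}(x)\mid M_t],\qquad \Gamma_{t,j}(x,y)=\mathrm{Cov}\big(q_{Z,j}(x),q_{Z,j}(y)\mid M_t\big),$$
and let $w_{t,j}(x)=\Gamma_{t,j}(x,x)$. Set
$$V_t=\sum_j\mathbb E\int w_{t,j},\qquad D_t=V_t-V_{t+1}=\sum_j\mathbb E\|a_{t+1,j}-a_{t,j}\|_\lambda^2 .$$
The last equality is the orthogonality of martingale increments.

**Step 1: the total posterior variance is bounded.** By (1), the density of $X^1_j$ given $X^1_{<j}$ is $\mathbb E[q_{Z,j}\mid X^1_{<j}]\in\mathcal F$. This is a function of $M_1$, so it predicts $q_{Z,j}$ no better than $a_{1,j}$ does. Lemma B.1 and the chain rule give
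$$V_1\le\sum_j\mathbb E\big\|q_{Z,j}-\mathbb E[q_{Z,j}\mid X^1_{<j}]\big\|_\lambda^2\le C\sum_jI(Z;X_j\mid X_{<j})\le Ck. \tag{5}$$
Hence $V_t\le Ck$ for all $t\ge1$, and $\sum_{t\ge1}D_t\le Ck$.

**Step 2: the squared variances are small when $D_t$ is.** Bayes' rule gives
$$\mathbb E[q_{Z,j}(x)\mid M_t,X_j^{t+1}=y]-a_{t,j}(x)=\frac{\Gamma_{t,j}(x,y)}{a_{t,j}(y)} .$$
The left side is a conditional expectation of $a_{t+1,j}(x)-a_{t,j}(x)$. Given $M_t$, the variable $X_j^{t+1}$ has density $a_{t,j}\le e^\Lambda$. Jensen's inequality therefore yields
$$\sum_j\mathbb E\iint\Gamma_{t,j}^2\le e^\Lambda D_t. \tag{6}$$

Drop the indices, and let $w^*=\max_x w(x)$. The kernel $\Gamma$ is bounded by $C$ and is $C$-Lipschitz in each argument. So $\Gamma\ge w^*/2$ when both arguments lie within distance $cw^*$ of a maximizer of $w$. It follows that $\iint\Gamma^2\ge c(w^*)^{2+2s}$.

Let $\tau\in(0,1)$. Treating the cases $w^*\le\tau$ and $w^*>\tau$ separately, we get
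$$\int w^2\le\tau\int w+C\tau^{-2s}\iint\Gamma^2 .$$
Together with (5) and (6), this shows that for $t\ge1$,
$$\sum_j\mathbb E\int w_{t,j}^2\le C(\tau k+\tau^{-2s}D_t). \tag{7}$$

**Step 3: geometric means.** Define
$$b_{t,j}(x)=\exp\mathbb E[\log q_{Z,j}(x)\mid M_t],\qquad r_{t,j}=\frac{b_{t,j}}{\int b_{t,j}}\in\mathcal F,\qquad r_t=\prod_jr_{t,j}.$$
A second-order expansion of the logarithm on $[e^{-\Lambda},e^\Lambda]$ gives $0\le\log a_{t,j}-\log b_{t,j}\le Cw_{t,j}$. Hence $0\le a_{t,j}-b_{t,j}\le Cw_{t,j}$. Since $\int a_{t,j}=1$ and $\int b_{t,j}\ge e^{-\Lambda}$, we obtain
$$0\le-\log\int b_{t,j}\le C\int w_{t,j},\qquad \|a_{t,j}-r_{t,j}\|_\lambda^2\le C\int w_{t,j}^2. \tag{8}$$

**Step 4: proof of (b).** Given $M_t$, the vector $X^{t+1}$ has density $q_{M_t}$. Given also $X^{t+1}_{<j}$, its $j$th coordinate has density $\mathbb E[a_{t+1,j}\mid M_t,X^{t+1}_{<j}]$. The chain rule, Lemma B.1 and Jensen's inequality give
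$$\mathbb E\,\mathrm{KL}(q_{M_t}\|r_t)\le C\sum_j\mathbb E\|a_{t+1,j}-r_{t,j}\|_\lambda^2 .$$
By the definition of $D_t$, (7) and (8), the right side is at most $C(\tau k+\tau^{-2s}D_t)$.

Take $\tau=c\eta^2/k$ with $c$ small, and $T=\lceil Ck\tau^{-2s}/\eta^2\rceil$ with $C$ large. By Step 1, some deterministic $t\in\{1,\dots,T\}$ has $D_t\le V_1/T$. For this $t$, the expected divergence is at most $\eta^2/2$. Set $M=M_t$ and $r_M=r_t$. Pinsker's inequality gives (b).

**Step 5: proof of (c).** Let $\pi_M$ be the law of $Z$ given $M$. For every $x\in\mathcal X^p$, a change of measure and Jensen's inequality give
$$\log q(x)\ge\int\log q_z(x)\,\pi_M(dz)-\mathrm{KL}(\pi_M\|\pi)=\log r_M(x)-L_M,$$
where
$$L_M=\mathrm{KL}(\pi_M\|\pi)-\sum_j\log\int b_{t,j}\ \ge0 .$$
The components of $M$ are independent given $Z$, so $I(Z;M)\le\log|\mathcal G|+Tk$. By (5) and (8),
$$\mathbb EL_M\le\log|\mathcal G|+Tk+Ck\le(\ell/\eta)^{C_0}.\qquad\square$$

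### A.2 Proposition 4.2

Put $\delta=\eta^2$. For a constant $C_2\ge1$ chosen below, set
$$W=C_2L,\qquad \tau=\frac{\delta}{32W},\qquad J=\big\lceil3\exp(32W^2/\delta)\big\rceil .$$

**Step 1: localization.** Let $J_0=\lceil5e^L\rceil\le J$. Suppose that $J_0$ members of $\mathcal S$ had pairwise affinities $\int\sqrt{rr'}\le1/J_0$. The inequality
$$\max_ir_i\ge\sum_ir_i-\sum_{i<i'}\min(r_i,r_{i'})$$
would then give $\int\max_i r_i\ge J_0/2$, contradicting (3).

So $\mathcal S$ splits into fewer than $J_0$ cells. Each cell has a center $\nu\in\mathcal S$ whose affinity with every member exceeds $1/J_0$. By Lemma B.1, every member $r$ of the cell satisfies
$$\mathbb E_\nu|\log(r/\nu)|\le\mathrm{KL}(\nu\|r)+2\le C_1L. \tag{9}$$
From now on, fix one cell.

**Step 2: a truncated distance.** Draw $U,U'$ independently from $\nu$. Define
$$v_j^r=\tfrac12\Big[\log\tfrac{r_j}{\nu_j}(U_j)-\log\tfrac{r_j}{\nu_j}(U_j')\Big],\qquad o^r=\tfrac12\Big[\log\tfrac r\nu(U)+\log\tfrac r\nu(U')\Big],$$
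$$S(r,r')=\sum_j\min\{(v_j^r-v_j^{r'})^2,\tau^2\},\qquad \rho(r,r')=\mathbb E\,S(r,r').$$
We claim that the cell does not contain $J$ members with pairwise $\rho\ge\delta$. Suppose that it does, and let $r$ range over these members.

Let $\xi$ be a vector of independent uniform signs. Form a point by taking $U_j$ if $\xi_j=1$ and $U'_j$ otherwise. This point has law $\nu$, and $\log(r/\nu)$ takes the value $o^r+\langle\xi,v^r\rangle$ there. By Jensen's inequality and (3),
$$\mathbb E\max_r\big(o^r+\langle\xi,v^r\rangle\big)_+\le\log(1+2e^L)\le2L. \tag{10}$$

Each of the following three events for $(U,U')$ has probability at least $3/4$:
$$\mathbb E_\xi\max_r(o^r+\langle\xi,v^r\rangle)_+\le8L,\qquad \frac1J\sum_r|o^r|\le4C_1L,\qquad \min_{r\ne r'}S(r,r')>\frac\delta2. \tag{11}$$
For the first two, apply Markov's inequality to (10) and (9). For the third, note that $S(r,r')$ is a sum of independent terms in $[0,\tau^2]$ with total mean at least $\delta$. Chernoff's inequality bounds the failure probability by
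$$J^2e^{-\delta/(8\tau^2)}=J^2e^{-128W^2/\delta}\le1/4.$$

Fix $(U,U')$ satisfying (11). At least $J/2$ members have $|o^r|\le8C_1L$. Pick one of them, $r_0$, and let $\mathcal T$ be the set of vectors $v^r-v^{r_0}$ over these members. Since $0\in\mathcal T$ and $\xi$ is symmetric,
$$\mathbb E_\xi\max_{v\in\mathcal T}|\langle\xi,v\rangle|\le2\,\mathbb E_\xi\max_{v\in\mathcal T}\langle\xi,v\rangle\le16(1+C_1)L .$$

Choose $C_2=16(1+C_1)C_*$, with $C_*$ from Lemma B.4, and put $u^2=\delta/32$. That lemma covers $\mathcal T$ by at most $\exp(32W^2/\delta)<J/2$ translates of $WB_1+uB_2$. Two distinct members therefore satisfy $v^r-v^{r'}=v'+v''$, with $\sum_j|v_j'|\le2W$ and $\sum_j(v_j'')^2\le4u^2$. Hence
$$S(r,r')\le\sum_j\big(2\tau|v'_j|+2(v''_j)^2\big)\le4W\tau+8u^2=3\delta/8 .$$
This contradicts (11) and proves the claim.

**Step 3: removing the truncation.** By the claim, every $r$ in the cell has $\rho(r,r')<\delta$ for one of fewer than $J$ representatives $r'$. Let $h_j=\log(r_j/r_j')$, which is $2\Lambda$-Lipschitz. The $j$th term of $\rho(r,r')$ is
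$$\mathbb E\min\{(h_j(U_j)-h_j(U_j'))^2/4,\ \tau^2\}.$$

Suppose first that $\max h_j-\min h_j\le2\tau$. Then this term equals $\mathrm{Var}_{\nu_j}(h_j)/2$. Let $\bar h_j=\int h_j\nu_j$. Since $\int h_jr_j\ge0\ge\int h_jr_j'$, we have $|\bar h_j|\le C\|h_j-\bar h_j\|_\lambda$. The term is therefore at least $c\|h_j\|_\lambda^2$. So these coordinates contribute at most $C\delta$ to $\sum_j\|h_j\|_\lambda^2$.

Suppose instead that $\max h_j-\min h_j>2\tau$. Consider the balls of radius $\tau/(4\Lambda)$ around a maximizer and a minimizer. The values of $h_j$ on these two balls differ by at least $\tau$, so the term is at least $c\tau^{2+2s}$. The number of such coordinates is thus at most
$$p_0=\lceil C\delta\tau^{-2-2s}\rceil\le(L/\eta)^C .$$

Let $\mathcal F_0$ be the net of Lemma B.1 at accuracy $\sqrt{\delta/p_0}$. Let $\mathcal R$ contain the uniform density and all products obtained from a representative of any cell by replacing at most $p_0$ factors with members of $\mathcal F_0$. Every $r\in\mathcal S$ then has an $\tilde r\in\mathcal R$ with $\sum_j\|\log(r_j/\tilde r_j)\|_\lambda^2\le C\delta$. Lemma B.1 and Pinsker's inequality give $\|r-\tilde r\|_1\le C\eta$. Finally,
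$$\log|\mathcal R|\le\log(J_0J)+p_0\log(1+p|\mathcal F_0|)\le(L/\eta)^C\log p.\qquad\square$$

### A.3 Theorem 4.4

Write $\beta=\mathbb P(\imath>\log K)$. The quantities $L$, $\log J$ and $\log N_0$ are at most $(\ell/\eta)^C$. By (4), the sample-size conditions used below therefore hold once the exponent in $H$ is large enough.

**Step 1: screening.** Take at most $J$ members $r_i$ of $\mathcal S$. Partition $\mathcal X^p$ into sets $A_i\in\mathcal A$ according to the first index that attains $\max_ir_i$. Then
$$\int\max_ir_i=\sum_i\int_{A_i}r_i\le e^L+1 .$$
So (3) always holds, and $\log|\Psi|\le N\log(|\mathcal R||\mathcal G|)\le K(\ell/\eta)^C\log p$.

Let $\mathcal E$ be the event that $\int_Aq\le Q_n(A)+e^{-L}/J$ for all $A\in\mathcal A$. Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le(2|\mathcal N|^2)^J\exp(-2ne^{-2L}/J^2)\le\eta .$$
On $\mathcal E$, every $r\in\mathcal N$ with $r\le e^Lq$ belongs to $\mathcal S$.

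**Step 2: the treatment density.** Let $K_0=e^{1+k/\eta}$ and $h=q_Z\mathbf 1\{q_Z\le K_0q\}$. By Lemma B.2, $\mathbb E\|q_Z-h\|_1\le\eta$. Apply Lemma B.3 to $N_0$ independent copies of $h$. It shows that some uniform mixture of $N_0$ densities $q_z$ is within $3\eta$ of $q$. Rounding its components to $\mathcal N$ adds at most $2\eta$. By Lemma B.5, the error $e_n=\|\hat q-q\|_1$ satisfies
$$\mathbb Ee_n\le15\eta+C\sqrt{N_0\log(2|\mathcal N|)/n}\le C\eta .$$

**Step 3: approximating the bias.** Fix an observational sample in $\mathcal E$. Take an independent triple $(Z,M,X)$ as in Prop. 4.1.

By Markov's inequality, $L_M\le L-1$ with probability at least $1-\eta$. In that case, the member of $\mathcal N$ approximating $r_M$ is bounded by $e^Lq$ and so lies in $\mathcal S$. Let $\tilde r_M$ be the member of $\mathcal R$ nearest to $r_M$. Props. 4.1(b) and 4.2 give
$$\mathbb E\|\tilde r_M-q_M\|_1\le C\eta. \tag{12}$$

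The event $B=\{\tilde r_M(X)>\kappa\hat q(X)\}$ implies at least one of
$$\tilde r_M(X)>q_Z(X)/\eta,\qquad q_Z(X)>Kq(X),\qquad q(X)>2\hat q(X).$$
The first has probability at most $\eta$, because $X\sim q_Z$ given $(Z,M)$. The second has probability $\beta$, and the third at most $2e_n$.

By Prop. 4.1(a), $\Delta(X)=\mathbb E[G(X)\mid X]$. Define $\Delta_0(X)=\mathbb E[G(X)\mathbf 1_{B^c}\mid X]$. Then $|\Delta-\Delta_0|(X)\le\mathbb P(B\mid X)\le1$, so
$$\|\Delta-\Delta_0\|_q^2\le\beta+\eta+2e_n. \tag{13}$$

Since $X$ has density $q_M$ given $M$,
$$q\Delta_0=\mathbb E\big[Gq_M\mathbf 1\{\tilde r_M\le\kappa\hat q\}\big].$$
Apply Lemma B.3 to $N$ independent copies of $G\tilde r_M\mathbf 1\{\tilde r_M\le\kappa\hat q\}$, and use (12). We obtain an average $\psi_0$ of $N$ dictionary functions with $\|\hat q\psi_0-q\Delta_0\|_1\le C\eta$. Hence $\int\hat q\,|\psi_0-\Delta_0|\le C\eta+e_n$.

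As $|\Delta_0|\le1$, the same bound holds for the clipped function $\psi\in\Psi$. Since $|\psi-\Delta_0|\le2$, we conclude that $\|\psi-\Delta_0\|_q^2\le C(\eta+e_n)$. Combining this with (13), we have for every observational sample
$$\min_{\psi\in\Psi}\|\psi-\Delta\|_q\le\sqrt\beta+C\sqrt{\eta+e_n}+2\cdot\mathbf 1_{\mathcal E^c}. \tag{14}$$

**Step 4: the experiment.** Condition on the observational data. In the interventional sample, $X\sim q$ and $\mathbb E[Y\mid X]=f(X)$. The squared residuals lie in $[0,25]$. Hoeffding's maximal inequality therefore gives
$$\mathbb E\big[\|\hat f-f\|_q^2\mid\text{obs.}\big]\le\min_{\psi\in\Psi}\|\hat\mu-\psi-f\|_q^2+C\sqrt{\frac{\log(2|\Psi|)}m}.$$
By Step 1, the last term is at most $\eta$. Moreover,
$$\|\hat\mu-\psi-f\|_q\le\|\hat\mu-\mu\|_q+\|\psi-\Delta\|_q .$$
Take expectations, and use (14) and Minkowski's inequality:
$$\sqrt{\mathrm{MSE}(\hat f)}\le\sqrt{\mathbb E\|\hat\mu-\mu\|_q^2}+\sqrt\beta+C\sqrt\eta .$$
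Choosing $\eta=c\varepsilon^2$ with $c$ small completes the proof. $\square$

### A.4 Theorem 5.1

**Upper bound.** If $k>\log m$, use $\hat f=\mu$, whose risk is at most one.

Otherwise, simulate the required observational sample from the known law. Apply Thm. 4.4 with $\hat\mu=\mu$, $\varepsilon=1/\log m$ and $K=m/(H\log p)$. Here $H=m^{o(1)}$, so $\log K=(1-o(1))\log m$. By Lemma B.2 and $k\ge1$,
$$\sqrt{R_m}\le\sqrt{\frac k{\log K-1}}+\frac1{\log m}=(1+o(1))\sqrt{\frac k{\log m}} .$$

**Lower bound: the confounder.** In this part, set
$$N=\lceil m\log m\rceil,\qquad \beta=\min\Big\{1,\frac k{\log(2eN\log^2m)}\Big\}.$$
Then $\beta=(1+o(1))\min\{1,k/\log m\}$, and $\beta\ge1/\log^2m$ for large $m$.

Let $Z=0$ with probability $1-\beta$. Otherwise, let $Z$ be uniform on the pairs $(a,u)\in\{1,\dots,N\}\times\{\pm1\}$. Bounding information by entropy gives
$$I(Z;X)\le\beta\log(2eN/\beta)\le k .$$

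Fix two distinct densities in $\mathcal F$, and let $\theta<1$ be their affinity. Since $\log N=o(p)$, the Gilbert–Varshamov bound provides $2N+1$ binary words of length $p$ at pairwise distance at least $p/4$. Assign one word to each state $z$, and let its letters select the factors of $q_z$. The maximum likelihood decoder $\hat Z(X)$ then errs with probability at most $2N\theta^{p/4}$. This is at most $1/m$ for large $m$.

**Lower bound: the outcomes.** Define
$$\phi_a(x)=\mathbb P(Z=(a,1)\mid X=x)-\mathbb P(Z=(a,-1)\mid X=x),$$
and note that $\sum_a|\phi_a|\le1$. For $\sigma\in\{\pm1\}^N$, take the additive model
$$g_\sigma(0)=0,\qquad g_\sigma(a,u)=\sigma_au,\qquad f_\sigma=-\sum_a\sigma_a\phi_a,\qquad Y\in\{\pm2\}.$$
Here $f_\sigma=-\Delta$, so $\mu=0$. Observationally, $Y$ is therefore uniform and independent of $X$, and the observational law does not depend on $\sigma$.

Under $\mathrm{do}(X\leftarrow x)$, we have $\mathbb P(Y=2)=\frac12+\frac14f_\sigma(x)\in[\frac14,\frac34]$. For two such outcome laws with means $f(x)$ and $f'(x)$,
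$$\mathrm{KL}\le(f(x)-f'(x))^2/3. \tag{15}$$

Fix any adaptive design, and let $P_\sigma$ be the law of its data. Let $\sigma^a$ be $\sigma$ with entry $a$ flipped. The chain rule, (15) and $\sum_a\phi_a^2\le1$ give $\sum_a\mathrm{KL}(P_\sigma\|P_{\sigma^a})\le4m/3$. By Pinsker's inequality and concavity,
$$\frac1N\sum_a\mathrm{TV}(P_\sigma,P_{\sigma^a})\le\sqrt{m/N}. \tag{16}$$

**Lower bound: Assouad's argument.** Let $A_a$ be the set where $\hat Z\in\{(a,1),(a,-1)\}$, and let $\omega_a=\int_{A_a}\phi_a^2q$. The sets $A_a$ are disjoint, and $\omega_a\le\mathbb E|\phi_a(X)|\le\beta/N$.

On $A_a$, we have $|\phi_a|\ge1-2\,\mathbb P(\hat Z\ne Z\mid X)$, and hence $\phi_a^2\ge1-4\,\mathbb P(\hat Z\ne Z\mid X)$. Therefore
$$\sum_a\omega_a\ge\mathbb P(\hat Z\ne0)-4/m\ge\beta-5/m .$$

For every function $h$,
$$\int_{A_a}(h-f_\sigma)^2q+\int_{A_a}(h-f_{\sigma^a})^2q\ge2\omega_a .$$
So the risk on $A_a$, averaged over $\sigma$ and $\sigma^a$, is at least $\omega_a(1-\mathrm{TV}(P_\sigma,P_{\sigma^a}))$. Sum over $a$, average over $\sigma$, and apply (16):
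$$R_m^{\rm ad}\ge\beta-5/m-\beta\sqrt{m/N}=(1-o(1))\beta.\qquad\square$$

### A.5 Proposition 5.2

Code the treatments as $\pm1$, with $\lambda$ uniform. In all three parts, take $Z$ uniform on $\{\pm1\}$, $g=Z$, $f=-\Delta$ and $Y\in\{\pm2\}$. Then $\mu=0$. We may assume that $|\hat f|\le1$.

**(i)** Let $\mathbb E[X_j\mid Z]=Z/2$ for one unknown index $j$, and let the other treatments be uniform. The observational law does not depend on $j$. The $p$ responses $-x_j/2$ are at pairwise squared distance $1/2$. By (15), each experiment contributes divergence at most one. Fano's inequality gives the claim.

**(ii)** Let $\sigma$ range over at least $e^{p/8}$ sign vectors at pairwise Hamming distance at least $p/4$. Put $v_\sigma=\sigma/(4\sqrt p)$ and $\mathbb E[X\mid Z]=Zv_\sigma$. The vectors $v_\sigma$ are at pairwise Euclidean distance at least $1/4$.

Let $q^\sigma$ be the marginal density of $X$. Expanding the product gives
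$$\|q^\sigma-1\|_\lambda^2\le\cosh(1/16)-1\le1/256 .$$
With (15), each sample of either kind has divergence at most one from the uniform law on $(X,Y)$. If $n+m\le cp$, Fano's inequality shows that every guess of $\sigma$ fails with probability at least $1/2$ on average.

On the other hand, $\int f_\sigma(x)\,x\,q^\sigma=-v_\sigma$, and $\mathbb E\langle u,X\rangle^2\le2$ for all unit vectors $u$. By Cauchy–Schwarz,
$$\Big\|\int\hat f(x)\,x+v_\sigma\Big\|_2\le\frac1{16}+\sqrt2\,\|\hat f-f_\sigma\|_{q^\sigma}.$$
If $\|\hat f-f_\sigma\|_{q^\sigma}<1/32$, the right side is below $1/8$, and $\hat f$ determines $\sigma$. This proves the claim.

**(iii)** Let $q_z=1+z\Delta$, where $\Delta$ is a uniformly random odd function with values $\pm1/2$. Then $q$ is uniform, and $\Delta$ consists of $2^{p-1}$ independent signs. Each experiment depends on only one of them. At least half of the signs thus remain independent of the data, and the Bayes risk is at least $1/8$. $\square$

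## B Additional Lemmas

**Lemma B.1.** *Members of $\mathcal F$ take values in $[e^{-\Lambda},e^\Lambda]$, and $\mathcal F$ is closed under mixtures and normalized geometric means. For $a,b\in\mathcal F$, the quantities*
$$\mathrm{KL}(a\|b),\qquad-\log\int\sqrt{ab},\qquad\|a-b\|_\lambda^2,\qquad\|\log a-\log b\|_\lambda^2$$
*agree up to constant factors. The first two add over products.*

*For $u\in(0,1]$, there is a set $\mathcal F_0\subset\mathcal F$ with $\log|\mathcal F_0|\le Cu^{-s}\log(2/u)$ that approximates the logarithm of every member of $\mathcal F$ uniformly within $u$.*

*Proof.* The Lipschitz condition reads $a(x)\le e^{\Lambda\,\mathrm{dist}(x,y)}a(y)$. It gives the bounds on $a$, and it is preserved by both kinds of averaging. The comparisons follow from second-order expansions on $[e^{-\Lambda},e^\Lambda]$.

By the lower bound on the mass of balls, a maximal $u/(4\Lambda)$-separated subset of $\mathcal X$ has at most $Cu^{-s}$ points. Round $\log a$ down to a multiple of $u/2$ at these points, and keep one density for each pattern that occurs. Two log-densities with the same pattern differ by at most $u$ everywhere. $\square$

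**Lemma B.2.** *If $I(Z;X)\le k$ and $u>1$, then $\mathbb P(\imath>u)\le k/(u-1)$.*

*Proof.* Let $\beta=\mathbb P(\imath>u)$. Under the product of the marginals of $Z$ and $X$, the same event has probability at most $\beta e^{-u}$. Data processing gives
$$k\ge\beta u+(1-\beta)\log(1-\beta)\ge\beta(u-1).\qquad\square$$

**Lemma B.3.** *Let $h_1,\dots,h_N$ be i.i.d. random functions with $\mathbb E\|h_1\|_1\le1$ and $|h_1|\le\kappa\tilde q$, for a fixed density $\tilde q$. Then*
$$\mathbb E\Big\|\frac1N\sum_ih_i-\mathbb Eh_1\Big\|_1\le\sqrt{\kappa/N}.$$

*Proof.* At each point, the variance of the average is at most $\kappa\tilde q\,\mathbb E|h_1|/N$. Take square roots, integrate, and apply Cauchy–Schwarz. $\square$

The last two lemmas are published results.

**Lemma B.4 (Bernoulli Minoration; Ledoux and Talagrand, 1991, Thm. 4.15).** *There is an absolute constant $C_*\ge1$ with the following property. Let $\mathcal T\subset\mathbb R^p$ be finite, let $\xi$ be uniform on $\{\pm1\}^p$, and let*
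$$W\ge C_*\,\mathbb E\max_{v\in\mathcal T}|\langle\xi,v\rangle| .$$
*Then, for every $u>0$, the set $\mathcal T$ is covered by at most $\exp(W^2/u^2)$ translates of $WB_1+uB_2$. Here $B_1$ and $B_2$ are the unit balls of $\ell^1$ and $\ell^2$.*

This also follows by combining the decomposition theorem of Bednorz and Latała (2014) with the Gaussian Sudakov inequality.

**Lemma B.5 (Minimum Distance Estimate; Yatracos, 1985; Devroye and Lugosi, 2001, Ch. 6).** *Let $\mathcal Q$ be a finite set of densities, and let $Q_n$ be the empirical law of $n$ samples from a density $q$. Choose $\hat q\in\mathcal Q$ to minimize $\max_A|\int_A\hat q-Q_n(A)|$, where $A$ ranges over the sets $\{q'>q''\}$ with $q',q''\in\mathcal Q$. Then*
$$\mathbb E\|\hat q-q\|_1\le3\min_{q'\in\mathcal Q}\|q'-q\|_1+C\sqrt{\log(2|\mathcal Q|)/n}.$$
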